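# Circulating States of Lossy Microgrids Under Distributed Active and Reactive Power Sharing: Sharp Bounds for Uniform R/X and Their Failure for Mixed R/X

Claude

*Autonomous unpublished manuscript*

**Keywords:** Microgrid Control, Power Sharing, Loop Flows, Multistability, Almost Global Convergence

**Abstract.** Consensus on active and reactive power can come to rest at any voltage profile with proportional sharing, including profiles in which power circulates among the inverters. This paper studies which of these profiles are stable. We consider the distributed controller of Chang and Zhang with an explicit voltage-scaled gain, constant impedance loads, and a common nominal power factor. When all lines and loads have the same R/X ratio, two bounds hold for every connected topology and communication graph. First, a stable circulating state draws less than three times the power of the in-phase state at the same mean voltage. Second, if the load-normalized algebraic connectivity is at least two, no circulating state is stable and almost every trajectory converges to the in-phase state. Both constants are sharp. A pairwise impedance test makes the second result independent of the ratings and of which inverters are plugged in. Finally, an arbitrarily small spread of R/X ratios can create stable circulating states with an arbitrarily large power ratio, and a loss of communication links can be what stabilizes them.

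## 1. Introduction

An island microgrid is a small power network supplied by distributed energy resources through voltage source inverters. The inverters have to agree on a frequency, keep voltages and branch angles within limits, and divide the active and reactive load in proportion to their ratings. Droop control and distributed averaging are the standard tools for these tasks [2, 3]. Exact reactive power sharing is obtained by consensus on the reactive power itself [4, 5].

Chang and Zhang [1] apply consensus to both powers at once, with a $2\times2$ gain at each inverter, and allow lossy mesh networks. They show that the secure equilibria are precisely the profiles that meet all of the above objectives, and they study convergence to this set from some nonempty set of initial conditions. The objectives, however, do not single out one operating point. On a ring, the voltage angle may advance by a full turn while the magnitudes are nominal, the branch angles are small, and both powers are shared exactly. This raises a question about the sharing set of [1]: *which of its points can the controller hold, and how wasteful can they be?*

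Existing results do not answer this question. With fixed voltage magnitudes, stable loop flows are well known [6, 7], and on a ring they survive however strong the lines are [8]. A sharp spectral condition excludes them when the largest and smallest nonzero Laplacian eigenvalues differ by a factor less than two [9, 10], which fails on long rings. With variable magnitudes, virtual oscillator control is almost globally stabilizing for uniform R/X ratios, but for a power flow solution specified in advance [11]. Nonuniform networks are treated in [12] by separating time scales. For consensus-based reactive sharing, uniqueness is known at fixed angles [4], and convergence of the coupled dynamics is known locally [5]. The exact criterion of [13] decides the stability of one given operating point of a lossless grid with voltage droop.

In this paper we treat all sharing states simultaneously. We assume constant impedance loads and a common nominal power factor, and we use an explicit gain scaled by the local voltage as in [5]. If the lines *and loads* have one impedance angle, we prove the following.

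- A stable circulating state draws less than three times the power of the in-phase state at the same mean voltage (Theorem 1).
- If a normalized algebraic connectivity $\kappa$ is at least two, the in-phase state is the only stable one and attracts almost every trajectory (Theorem 2). No condition on the largest eigenvalue, the topology or the size of the gain is needed.
- Neither constant can be improved (Proposition 2).

The mechanism is that reactive power sharing lets voltage magnitudes move. On a ring this is a version of the Eckhaus instability [14]. Testing a Hessian along well-chosen directions is a standard device for synchronization problems [9, 10, 15]. The new steps are a pair of directions suited to variable magnitudes and a moment inequality, which together show that rings are the worst case among all networks.

We then examine robustness. Convergence is preserved under changes of ratings and unplugging of inverters if each mutual impedance is at least half the geometric mean of the two self impedances (Theorem 3). For each fixed system with $\kappa\ge2$, uniqueness of the stable state tolerates a small spread of R/X ratios (Proposition 3). However, no tolerance is valid for all systems, even at arbitrarily light load (Theorem 4).

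Section 2 states the model. Section 3 proves the two sharp bounds. Section 4 treats plug-and-play operation, mixed R/X ratios and communication failures. Section 5 concludes, and Appendix A proves the moment inequality.

**Notation.** The imaginary unit is $\mathrm j$, the conjugate transpose is $\dagger$, and $\mathbf 1$ is the all-ones vector. Products, quotients, moduli and logarithms of vectors are taken entrywise. Given positive weights $w_i$ with sum one, let $W=\operatorname{diag}(w)$ and $\langle f\rangle=\sum_i w_if_i$. We regard $\mathbb C^n$ as a real space with inner product $\operatorname{Re}\langle\bar fg\rangle$ and norm $|f|_w$. Let $\mathcal T=\{f:\langle f\rangle=0\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal T$. The $k$th smallest eigenvalue of a matrix with real spectrum is $\lambda_k(\cdot)$.

## 2. Problem Formulation

Consider $n\ge2$ inverters with per unit voltages $V_i=E_ie^{\mathrm j\theta_i}$, $E_i>0$, in a frame rotating at the nominal frequency. The loads are constant impedances. Eliminating the load buses gives an admittance matrix $\mathbf Y$, and the power injections are

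$$P_i-\mathrm jQ_i=\bar V_i(\mathbf YV)_i .$$

The nominal injections are $P_i^*=w_iP^*$ and $Q_i^*=w_iQ^*$, with $P^*,Q^*>0$. Put $S_i=[P_i/P_i^*,\,Q_i/Q_i^*]^T$.

**Definition 1 (Sharing States).** A profile $V$ is a *sharing state* if $S_1=\dots=S_n$. It is *in phase* if all angles agree modulo $2\pi$, and *circulating* otherwise. States that differ by a nonzero complex factor are counted as one.

Let $L$ be the Laplacian of a connected undirected communication graph, and let $x_i=[\theta_i,E_i]^T$. The controller of [1] is $\dot x_i=K_i\sum_kL(i,k)S_k$. We use the gains

$$K_i=-\frac{\alpha}{w_i}\begin{bmatrix}1&0\\0&E_i\end{bmatrix}\begin{bmatrix}\sin\varphi&-\cos\varphi\\ \cos\varphi&\sin\varphi\end{bmatrix}\begin{bmatrix}P^*&0\\0&Q^*\end{bmatrix},\qquad \alpha>0. \tag{1}$$

The factor $E_i$ is the scaling of [5]. The gains in [1] are constant, and we return to that case in Corollary 1.

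With $u=\ln E+\mathrm j\theta$ and $Y=e^{\mathrm j\varphi}\mathbf Y$, the closed loop is

$$\dot u=-\mathcal K\sigma,\qquad \sigma=\frac{\bar V\,(YV)}{w},\qquad \mathcal K=\alpha W^{-1}L. \tag{2}$$

The operator $\mathcal K$ is self-adjoint, has kernel $\mathbb C\mathbf 1$, and is positive definite on $\mathcal T$. Hence the equilibria of (2) are exactly the sharing states. Each affine space $u_0+\mathcal T$ is invariant, so the *mean voltage* $\prod_iE_i^{w_i}$ is conserved. At a sharing state $\sigma=\sigma_0\mathbf 1$, and the linearization is

$$\dot\xi=-\mathcal K\left(\frac{\bar V\,Y(V\xi)}{w}+\sigma_0\bar\xi\right),\qquad \xi\in\mathcal T. \tag{3}$$

**Definition 2 (Stability).** A sharing state is *unstable* if (3) has an eigenvalue with positive real part, and *stable* otherwise. It is *exponentially stable* if all eigenvalues have negative real part.

Marginal states thus count as stable, which makes the exclusion results stronger. Section 3 and Section 4.1 use the following assumption.

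**Assumption 1.** $Y=e^{-\mathrm j\psi}H$, where $|\psi|<\pi/2$ and $H$ is real, symmetric, positive definite and irreducible, with nonpositive off-diagonal entries.

**Remark 1.** By the properties of Kron reduction [16], Assumption 1 holds for a connected network with at least one load in which all lines and loads have impedance angle $\varphi+\psi$. The controller need not know this angle, since $\varphi=\pi/4$ covers all angles in $[0,\pi/2]$.

Under Assumption 1, the total apparent power of the inverters is

$$\Lambda(V)=\Big|\sum_i(P_i+\mathrm jQ_i)\Big|=V^\dagger HV .$$

## 3. Stable Sharing States for a Uniform R/X Ratio

In this section we first normalize the problem by the in-phase state. We then derive one inequality satisfied by every stable circulating state and obtain both bounds from it.

### 3.1 The In-Phase Solution

We begin with a classical fact on matrix scaling [17]; see also [4].

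**Lemma 1.** There is exactly one positive vector $E^\circ$ with $E^\circ(HE^\circ)=w$. Consequently there is exactly one in-phase sharing state.

*Proof.* The solutions are the critical points of $E^THE-2\langle\ln E\rangle$ on the positive orthant. This function is strictly convex and tends to infinity at the boundary and at infinity. □

The matrix $\hat H=\operatorname{diag}(E^\circ)H\operatorname{diag}(E^\circ)$ has row sums $w$. Thus $\hat H=W+\hat L$, where $\hat L$ is the Laplacian of the connected graph with weights $c_{ik}=-H_{ik}E_i^\circ E_k^\circ$.

**Definition 3 (Stiffness).** The stiffness of the microgrid is $\kappa=\lambda_2(W^{-1}\hat L)$.

For example, suppose that the ratings are equal and $H=L_H+gI$, where $L_H$ is the Laplacian of the lines and $g$ is the load admittance per inverter. Then $\kappa=\lambda_2(L_H)/g$.

We use the norm

$$\|f\|^2=f^\dagger\hat Hf=\langle|f|^2\rangle+\sum_{i<k}c_{ik}|f_i-f_k|^2 .$$

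By the variational characterization of $\lambda_2$,

$$\|f\|^2\ge\langle|f|^2\rangle+\kappa\big(\langle|f|^2\rangle-|\langle f\rangle|^2\big). \tag{4}$$

Write a sharing state as $V=E^\circ v$. We call it *normalized* if $\Lambda(V)=1$ and $m:=\langle v\rangle$ is real and nonnegative. This can always be arranged by a complex factor, and then

$$\hat Hv=w/\bar v,\qquad \|v\|=\|\mathbf 1\|=1. \tag{5}$$

The normalized in-phase state is $v=\mathbf 1$.

### 3.2 Analysis of Circulating States

The next lemma shows that, under Assumption 1, stability does not depend on the communication graph.

**Lemma 2.** A normalized sharing state is stable if and only if

$$q(\xi)=\|v\xi\|^2+\operatorname{Re}\langle\xi^2\rangle$$

is positive semidefinite on $\mathcal T$. It is exponentially stable if and only if $q$ is positive definite on $\mathcal T$. In particular, the in-phase state is exponentially stable.

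*Proof.* System (3) reads $\dot\xi=-e^{-\mathrm j\psi}\mathcal KB\xi$, where

$$B\xi=\Pi\big(\bar v\,\hat H(v\xi)/w+\bar\xi\big).$$

The operator $B$ is self-adjoint on $\mathcal T$ with quadratic form $q$. The symmetric part of $e^{-\mathrm j\psi}\mathcal K$ is $\cos\psi\,\mathcal K\succ0$.

The inertia theorem [18] states that if $A+A^T\succ0$ and $B=B^T$, then $AB$ and $B$ have the same numbers of eigenvalues with positive, zero and negative real part. This gives both equivalences. For $v=\mathbf 1$,

$$q(\xi)=2\langle(\operatorname{Re}\xi)^2\rangle+\sum_{i<k}c_{ik}|\xi_i-\xi_k|^2,$$

which is positive on $\mathcal T\setminus\{0\}$. □

**Proposition 1.** Let $v$ be a normalized stable circulating state. Put $r=|v|$, $z=v/r$, $p=\langle1/r\rangle$ and $\zeta=\operatorname{Re}\langle z\rangle$. Then $r_i\le1$ for all $i$, $\langle1/v\rangle=m<1$, and

$$(p-m\zeta)^2<(1-m^2)\big(4-3\|r\|^2-\zeta^2\big). \tag{6}$$

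*Proof.* At an index $i$ maximizing $r_i$, Eq. (5) gives

$$w_i=w_ir_i^2+\sum_{k\ne i}c_{ik}\big(r_i^2-\operatorname{Re}\bar v_iv_k\big)\ge w_ir_i^2 ,$$

so $r\le1$. Summing the entries of (5) gives $\langle1/\bar v\rangle=\langle v\rangle=m$. Since $m=\mathbf 1^\dagger\hat Hv$ and $v$ is not constant, the Cauchy–Schwarz inequality gives $m<1$.

The space $\mathcal T$ is closed under multiplication by complex numbers. Lemma 2 therefore gives $|\langle\xi^2\rangle|\le\|v\xi\|^2$ on $\mathcal T$. Applying this to $\xi\pm\eta$ yields $2|\langle\xi\eta\rangle|\le\|v\xi\|^2+\|v\eta\|^2$. Rescaling $\xi$ and $\eta$ then gives

$$|\langle\xi\eta\rangle|\le\|v\xi\|\,\|v\eta\|,\qquad \xi,\eta\in\mathcal T. \tag{7}$$

Choose $\xi=1/v-m\mathbf 1$ and $\eta=z-\langle z\rangle\mathbf 1$. By (5), $v^\dagger\hat H(vf)=\langle f\rangle$ for every $f$. Hence

$$\langle\xi\eta\rangle=p-m\langle z\rangle,\qquad \|v\xi\|^2=1-m^2,\qquad \|v\eta\|^2=\|rz^2\|^2-|\langle z\rangle|^2. \tag{8}$$

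For any vector $y$ with entries of modulus one,

$$\|ry\|^2-\|r\|^2=\sum_{i<k}c_{ik}r_ir_k|y_i-y_k|^2 .$$

We have $|z_i^2-z_k^2|\le2|z_i-z_k|$, strictly if $z_i\ne z_k$. Some edge has $z_i\neq z_k$, because the state is circulating and the graph is connected. Comparing $y=z^2$ with $y=z$ gives

$$\|rz^2\|^2<\|r\|^2+4\big(1-\|r\|^2\big)=4-3\|r\|^2 .$$

Substitute this and (8) into (7). Eq. (6) follows from $|p-m\langle z\rangle|\ge|p-m\zeta|$ and $|\langle z\rangle|\ge|\zeta|$. □

The first bound needs no condition on the stiffness.

**Theorem 1.** Suppose Assumption 1 holds. Let $V$ be a stable circulating state of (2), and let $V^\circ$ be the in-phase state with the same mean voltage. Then

$$\Lambda(V^\circ)<\Lambda(V)<3\Lambda(V^\circ).$$

*Proof.* Normalize $V$ and put $\Gamma=\exp(2\langle\ln r\rangle)$. Then $|V^\circ|=\sqrt\Gamma E^\circ$ and $\Lambda(V^\circ)=\Gamma$. The identity

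$$(p-m\zeta)^2+(1-m^2)\zeta^2=(1-m^2)p^2+(\zeta-mp)^2$$

and Eq. (6) imply $p^2+3\|r\|^2<4$. By Jensen's inequality, $p^2\ge1/\Gamma$ and $\|r\|^2\ge\langle r^2\rangle\ge\Gamma$. Thus $1/\Gamma+3\Gamma<4$, which means $1/3<\Gamma<1$. □

### 3.3 Almost Global Convergence

To exclude circulating states, we must also handle those that differ from $\mathbf 1$ only on a small part of the network. For such states $m$ is close to one and both sides of (6) are small. The following inequality covers every value of $m$. It is proved in Appendix A.

**Lemma 3.** Let $X$ be a real random variable with finitely many values and $0<|X|\le1$. Suppose that

$$\mathbb EX=\mathbb EX^{-1}=m\in[0,1),\qquad 3\,\mathbb EX^2\le1+2m^2 .$$

Put $p=\mathbb E|X|^{-1}$ and $\zeta=\mathbb E\operatorname{sgn}X$. Then

$$(p-m\zeta)^2\ge(1-m^2)\big(4-9\,\mathbb EX^2+6(\mathbb E|X|)^2-\zeta^2\big). \tag{9}$$

**Theorem 2.** Suppose Assumption 1 holds and $\kappa\ge2$. For every connected communication graph and every $\alpha>0$, the following statements hold.

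(a) The in-phase state is exponentially stable, and every circulating state is unstable.

(b) Every trajectory of (2) exists for all $t\ge0$ and converges to a sharing state. Outside a set of initial conditions of Lebesgue measure zero, it converges exponentially to the in-phase state with the initial mean voltage.

*Proof.* (a) In view of Lemma 2, it suffices to rule out a normalized stable circulating state $v$. Applying (4) to $v$ and to $r$, with $\kappa\ge2$, gives

$$1\ge3\langle r^2\rangle-2m^2,\qquad \|r\|^2\ge3\langle r^2\rangle-2\langle r\rangle^2. \tag{10}$$

Choose an index $i$ with probability $w_i$, and then set $X=\pm r_i$ with probability $(1\pm\operatorname{Re}z_i)/2$. We have $\mathbb EX=\operatorname{Re}\langle v\rangle$ and $\mathbb EX^{-1}=\operatorname{Re}\langle1/v\rangle$. By Proposition 1 and the first inequality in (10), $X$ satisfies the hypotheses of Lemma 3 with the same $m$, $p$ and $\zeta$. The second inequality in (10) gives

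$$4-3\|r\|^2\le4-9\,\mathbb EX^2+6(\mathbb E|X|)^2 .$$

Thus (9) contradicts (6).

(b) Let $\Phi=\ln\Lambda-2\langle\ln E\rangle$. Its gradient with respect to $u$ is $\nabla\Phi=2(e^{\mathrm j\psi}\sigma/\Lambda-\mathbf 1)$, which lies in $\mathcal T$. Therefore

$$\dot u=-\tfrac{\Lambda}{2}e^{-\mathrm j\psi}\mathcal K\nabla\Phi,\qquad \dot\Phi\le-c\,|\nabla\Phi|_w|\dot u|_w \tag{11}$$

for a constant $c>0$, and $\dot\Phi=0$ only at equilibria. Since the mean voltage is conserved, $\Lambda$ is nonincreasing. This bounds every $E_i$ from above, and conservation of the mean voltage then bounds every $E_i$ away from zero. Hence $V(t)$ stays in a compact subset of $(\mathbb C\setminus\{0\})^n$, a domain on which $\Phi$ is real analytic.

By Łojasiewicz's theorem in the form of [19], a curve with an accumulation point converges if it decreases an analytic function under the angle condition in (11) and is stationary whenever the function is. So $V(t)$ converges, and its limit is an equilibrium.

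On each space $u_0+\mathcal T$, the time-one map is smooth with invertible differential. For such a map, the points converging to fixed points that have an eigenvalue of modulus greater than one form a null set, whether or not these fixed points are isolated [20]. By (a), this covers all circulating limits. Fubini's theorem and the exponential stability of the in-phase state complete the proof. □

**Remark 2.** In the limit of Theorem 2(b), almost every trajectory has nominal frequency, zero angle differences and exact sharing. The theorem does not assert that a prescribed voltage band is respected, either during the transient or by the in-phase profile.

Near nominal voltage, the classification carries over to constant gains.

**Corollary 1.** Suppose Assumption 1 holds, and replace $E_i$ by $1$ in (1). Consider a sharing state for which $\delta=\max_i|1/E_i-1|$ satisfies

$$\delta\sqrt{\lambda_n(W^{-1}L)/\lambda_2(W^{-1}L)}<\cos\psi .$$

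Its stability, modulo $\mathbb C\mathbf 1$, is the same as under (2). Hence Theorems 1 and 2(a) apply to it.

*Proof.* The closed loop is $\dot u=-D\mathcal K\sigma$, where $D\xi=E^{-1}\operatorname{Re}\xi+\mathrm j\operatorname{Im}\xi$. Its linearization vanishes on $\mathbb C\mathbf 1$ and induces $-\Pi De^{-\mathrm j\psi}\mathcal KB$ on $\mathcal T$. For nonzero $\xi\in\mathcal T$,

$$\operatorname{Re}\langle\bar\xi\,De^{-\mathrm j\psi}\mathcal K\xi\rangle\ge\cos\psi\,\langle\bar\xi\,\mathcal K\xi\rangle-\delta|\xi|_w|\mathcal K\xi|_w>0,$$

because $|\xi|_w|\mathcal K\xi|_w\le\sqrt{\lambda_n/\lambda_2}\,\langle\bar\xi\,\mathcal K\xi\rangle$. The inertia theorem applies as in Lemma 2. □

For the 6% voltage band used in [1] and $\psi=0$, the condition holds whenever $\lambda_n/\lambda_2\le245$.

### 3.4 Sharpness of the Constants

For $N\ge6$, put

$$\omega=e^{2\pi\mathrm j/N},\qquad d_l=\frac{\sin^2(\pi l/N)}{\sin^2(\pi/N)},\qquad l\in\mathbb Z/N .$$

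The numbers $d_l$ are the eigenvalues of the Laplacian $L_N$ of an $N$-cycle with edge weights $1/(4\sin^2(\pi/N))$. We have $d_0=0$ and $d_{\pm1}=1$, and all other $d_l$ are at least $d_2=4\cos^2(\pi/N)\ge3$. For $l\ne0,\pm1$, both $d_{l+1}$ and $d_{l-1}$ are at least $1$, and one of them is at least $3$.

**Proposition 2.** Take equal ratings and $H=I+\kappa L_N$ with $\kappa>0$, so that the stiffness is $\kappa$. The circulating state $V_i=\omega^i$ draws $1+\kappa$ times the power of the in-phase state $V=\mathbf 1$. It is exponentially stable if and only if $\kappa<2\cos(2\pi/N)$.

*Proof.* We have $HV=(1+\kappa)V$, which gives the power ratio. Write $\xi_i=\sum_{l\ne0}\hat\xi_l\,\omega^{il}$. Then

$$(1+\kappa)q(\xi)=\sum_{l\ne0}\Big((1+\kappa d_{l+1})|\hat\xi_l|^2+(1+\kappa)\operatorname{Re}\hat\xi_l\hat\xi_{-l}\Big).$$

This form is positive definite exactly when $(1+\kappa d_{l+1})(1+\kappa d_{l-1})>(1+\kappa)^2$ for all $l\ne0$. The inequality always holds for $l\ne\pm1$. For $l=\pm1$, it reduces to $\kappa<d_2-2=2\cos(2\pi/N)$. □

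Letting $N\to\infty$ shows that neither the constant $3$ in Theorem 1 nor the constant $2$ in Theorem 2 can be lowered.

**Remark 3.** These states have nominal magnitudes and branch angles $2\pi/N$, so security constraints do not improve the constants. With the $15^\circ$ limit used in [1], a ring of 24 inverters with $\kappa=1.9$ has a stable state that meets every control objective and draws $2.9$ times the in-phase power.

## 4. Operation Under Changing Conditions

This section asks whether the preceding results survive changes in the set of inverters, the line parameters and the communication graph.

### 4.1 Plug-and-Play Operation

The stiffness depends on the ratings and on which inverters are connected. We give a test that depends on neither. The impedance matrix $Z=H^{-1}$ has positive entries, since $H$ is an irreducible nonsingular M-matrix. Define

$$\chi=\min_{k\ne l}\frac{Z_{kl}}{\sqrt{Z_{kk}Z_{ll}}}\in(0,1).$$

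**Lemma 4.** For all ratings, $\kappa\ge2\chi/(1-\chi)$.

*Proof.* For $i,l\ne k$, the number $Z_{il}-Z_{ik}Z_{kl}/Z_{kk}$ is an entry of the inverse of $H$ with row and column $k$ deleted, so it is nonnegative. It is zero if $i=k$ or $l=k$. Hence $Z_{ik}/Z_{il}\le Z_{kk}/Z_{kl}$ for all indices, and

$$\Delta:=\max_{i,i',k,l}\frac{Z_{ik}Z_{i'l}}{Z_{il}Z_{i'k}}\le\chi^{-2}.$$

The positive matrix $\hat H^{-1}W$ is a row and column scaling of $Z$, so it has the same $\Delta$. Its two largest eigenvalues are $1$ and $1/(1+\kappa)$. The Birkhoff–Hopf inequality [21] bounds the modulus of every non-Perron eigenvalue of a positive matrix by $(\sqrt\Delta-1)/(\sqrt\Delta+1)$ times the Perron eigenvalue. Thus $1/(1+\kappa)\le(1-\chi)/(1+\chi)$. □

**Theorem 3.** Suppose Assumption 1 holds and $\chi\ge1/2$. Then the conclusions of Theorem 2 hold for every set of at least two operating inverters, every choice of positive weights $w$ on that set, and every connected communication graph on that set.

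*Proof.* An unplugged inverter injects no current. The new impedance matrix is therefore a principal submatrix of $Z$, and $\chi$ cannot decrease. Its inverse is a Kron reduction of $H$, which again satisfies Assumption 1 [16]. Lemma 4 gives $\kappa\ge2$. □

For example, inverters feeding a common load through separate lines pass the test if no line impedance exceeds the load impedance in modulus. We do not claim that the constant $1/2$ is optimal.

### 4.2 Mixed R/X Ratios and Communication Failures

We now leave Assumption 1. For a fixed system, uniqueness of the stable state is robust.

**Proposition 3.** Let $Y$ satisfy Assumption 1 with $\kappa\ge2$, and fix $w$ and $L$. For every complex matrix $Y'$ sufficiently close to $Y$, system (2) has exactly one stable sharing state, and that state is exponentially stable.

*Proof.* By Lemma 2 and the implicit function theorem, the in-phase state has a locally unique continuation, which is exponentially stable. Suppose that $Y_s\to Y$ and that each $Y_s$ has a different stable sharing state $V_s$, scaled to unit Euclidean norm.

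A subsequence converges to a unit vector $V$ with $\bar V(YV)=(V^\dagger YV)w$. Since $V^\dagger YV\ne0$, no entry of $V$ vanishes, and $V$ is a sharing state for $Y$. It is stable by continuity of eigenvalues, so it is in phase by Theorem 2. This contradicts local uniqueness. □

One might expect a tolerance that is uniform over all lightly loaded systems. The following network shows that there is none.

Take two $N$-cycles of equally rated inverters, labeled $(i,1)$ and $(i,2)$. Join $(i,1)$ to $(i,2)$ by a line, called a rung. Fix $\psi\in(0,\pi/6]$ and put

$$\mu=e^{-\mathrm j\psi},\qquad \rho_0=\sqrt5-2,\qquad \rho=\rho_0e^{\mathrm j\tau}\mu,\qquad J=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$

Let

$$Y=\mu\,I_2\otimes(L_N+gI)+\rho\,J\otimes I. \tag{12}$$

The cycle lines and the loads have impedance angle $\varphi+\psi$, and the rungs have angle $\varphi+\psi-\tau$. For $\varphi=\pi/4$ and small $\tau$, all elements are resistive-inductive.

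Both $V=\mathbf 1$ and $V_{(i,1)}=V_{(i,2)}=\omega^i$ are sharing states. The second draws $(1+g)/g$ times the power of the first. If $\tau=0$, Assumption 1 holds with $\kappa=2\rho_0/g$. For $g\le\rho_0$, the circulating state is then unstable under every connected communication graph.

Let $\mathcal G_0$ be the unweighted communication graph consisting of the rungs and all pairs of inverters in the first cycle.

**Theorem 4.** For every sufficiently small $\tau>0$, all sufficiently large $N$ (depending on $\tau$), and all sufficiently small $g>0$ (depending on $\tau$ and $N$), the circulating state $V_{(i,1)}=V_{(i,2)}=\omega^i$ of (12) is

(a) unstable under the complete communication graph, and

(b) exponentially stable under its connected subgraph $\mathcal G_0$.

*Proof.* Both conclusions are open conditions on (3), so it suffices to prove them at $g=0$.

Complexify (3) by treating $\xi$ and $\bar\xi$ as independent, and expand both in the modes $\omega^{il}$. Up to a positive factor, mode $l$ has system matrix $-(L^{(l)}\otimes I_2)\mathcal A_l$, where

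$$\mathcal A_l=I_2\otimes A_l+J\otimes R,\qquad A_l=\begin{bmatrix}\mu d_{l+1}&\mu\\ \bar\mu&\bar\mu d_{l-1}\end{bmatrix},\qquad R=\begin{bmatrix}\rho&0\\0&\bar\rho\end{bmatrix}.$$

Here the first tensor factor indexes the two cycles, and $L^{(l)}$ is the communication Laplacian in mode $l$. Modes $l$ and $-l$ have conjugate spectra.

(a) For the complete graph, $L^{(-1)}=2NI_2$. Vectors that agree on the two cycles form an invariant subspace with system matrix $-2NA_{-1}$. Since $\det A_{-1}=-1$, the eigenvalues of $A_{-1}$ have the form $s$ and $-1/s$. Their sum has positive real part, so their real parts are nonzero and of opposite signs. This proves (a).

(b) For $\mathcal G_0$,

$$L^{(0)}=J,\qquad L^{(l)}=\begin{bmatrix}N+1&-1\\-1&1\end{bmatrix}\succ0\quad(l\ne0).$$

We show that all eigenvalues of $(L^{(l)}\otimes I_2)\mathcal A_l$ that belong to $\mathcal T$ have positive real part.

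*Modes $l\ne0,\pm1$.* The Hermitian part of $A_l$ is positive definite, because $d_{l+1}d_{l-1}\cos^2\psi\ge9/4$. The Hermitian part of $J\otimes R$ is positive semidefinite for small $\tau$. The claim follows from Lyapunov's theorem.

*Mode $l=0$.* Only vectors that are opposite on the two cycles belong to $\mathcal T$. On them the matrix is $2(A_0+2R)$. Its Hermitian part is positive definite for small $\tau$, because $(1+2\rho_0)\cos\psi>1$.

*Mode $l=-1$.* Put $M_N=(L^{(-1)}\otimes I_2)\mathcal A_{-1}$. As $N\to\infty$, $A_{-1}$ tends to

$$A=\begin{bmatrix}0&\mu\\ \bar\mu&4\bar\mu\end{bmatrix}.$$

Define

$$F=A+R,\qquad G=\tfrac12\big(A^{-1}+(A+2R)^{-1}\big)=A^{-1}F(A+2R)^{-1}.$$

Let $\epsilon=4\rho_0(e^{\mathrm j\tau}-1)$. Using $\rho_0^2+4\rho_0=1$, we find $C:=\det(A+2R)=1+2\rho_0^2+2\epsilon$, which is nonzero for small $\tau$. Moreover,

$$\det F=\epsilon,\qquad \operatorname{tr}F=2\operatorname{Re}\rho+4\bar\mu,$$

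$$\det G=-\frac{\epsilon}{C},\qquad \operatorname{tr}G=\frac{2\operatorname{Re}\rho-4\bar\mu(\rho_0^2+\epsilon)}{C}.$$

Put

$$T_1=2\rho_0\cos\psi+4e^{\mathrm j\psi},\qquad T_2=2\rho_0\cos\psi-4\rho_0^2e^{\mathrm j\psi}.$$

Both have positive real part, since $2\rho_0<1$, and $\operatorname{Im}T_1>0>\operatorname{Im}T_2$. As $\tau\to0$, the eigenvalues are

$$F:\quad T_1+O(\tau),\qquad \frac{4\mathrm j\rho_0\tau}{T_1}+O(\tau^2),$$

$$G:\quad \frac{T_2}{1+2\rho_0^2}+O(\tau),\qquad -\frac{4\mathrm j\rho_0\tau}{T_2}+O(\tau^2).$$

Since $\operatorname{Re}(\mathrm j/T)=\operatorname{Im}T/|T|^2$, all four have positive real part for small $\tau>0$. Fix such a $\tau$.

As $N\to\infty$, we have $L^{(-1)}/N\to\operatorname{diag}(1,0)$ and $(L^{(-1)})^{-1}\to\operatorname{diag}(0,1)$. Consequently

$$\frac{M_N}{N}\to\begin{bmatrix}F&-R\\0&0\end{bmatrix},\qquad M_N^{-1}\to\begin{bmatrix}0&*\\0&G\end{bmatrix}.$$

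Two eigenvalues of $M_N$, divided by $N$, therefore tend to those of $F$. The other two tend to the reciprocals of those of $G$. For large $N$, all four have positive real part, which proves (b). □

**Remark 4.** Since $g$ can be arbitrarily small, Theorem 4 excludes any version of Theorem 1 or Theorem 2 that allows a fixed positive spread of impedance angles for all networks and communication graphs. The circulating state has unit magnitudes, so the theorem also holds for the constant gains of Corollary 1. A dependence of stability on the communication graph has been reported for a dispatch controller in lossy DC microgrids [22]. Here it is caused by an arbitrarily small change in lines that carry no current in either sharing state.

## 5. Conclusion

We have studied which points of the power sharing set are stable under active and reactive power consensus with the gains (1). When lines and impedance loads have a common R/X ratio, a stable circulating state draws less than three times the in-phase power, and none exists once the stiffness reaches two. Rings show that both constants are sharp, and a pairwise impedance test extends almost global convergence to plug-and-play operation. With mixed ratios, uniqueness persists for each fixed system but not uniformly over all systems.

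The best constant in the impedance test remains open, as do a uniform R/X tolerance under all-to-all communication and the extension to constant power loads.

## Appendix A. Proof of Lemma 3

The variable $X$ takes both signs. Indeed, $X>0$ would give $m=\mathbb EX^{-1}\ge1$, and $X<0$ would give $m<0$. Let $\pi_\pm$ be the probabilities of the two signs, and define

$$a=\mathbb E[X\mid X>0],\qquad b=\mathbb E[-X\mid X<0],\qquad h=\frac{a+b}2,\qquad M=1-m^2 .$$

Then $a,b\in(0,1]$, $\pi_+=(b+m)/(2h)$ and $\pi_-=(a-m)/(2h)$. Conditioning on the sign and using the hypothesis on $\mathbb EX^2$ gives

$$0<y:=(a-m)(b+m)\le\operatorname{Var}X\le M/3 .$$

Put

$$t=\frac{3y}{M}\in(0,1],\qquad \beta=1-\frac t3,\qquad \nu=b-a+\beta m .$$

Thus $M\nu=M(b-a+m)-my$. Expanding $y=Mt/3$ and substituting $a-b=\beta m-\nu$ gives

$$ab=\frac t3+m\nu,\qquad h^2=ab+\frac14(\beta m-\nu)^2. \tag{A.1}$$

*Lower bound for the left side of (9).* Since $\mathbb EX^{-1}=m$, Jensen's inequality on each sign gives

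$$p\ge\frac{2\pi_+}{a}-m,\qquad p\ge\frac{2\pi_-}{b}+m .$$

Also $\zeta=2\pi_+-1=1-2\pi_-$. Hence

$$p-m\zeta\ge\frac{(b+m)(1-ma)}{ah}=\frac Mh\Big(1+\frac\nu a\Big),$$

$$p-m\zeta\ge\frac{(a-m)(1+mb)}{bh}=\frac Mh\Big(1-\frac\nu b\Big).$$

As $a,b\le1$, it follows that

$$p-m\zeta\ge\frac Mh\,(1+|\nu|). \tag{A.2}$$

*Upper bound for the right side of (9).* We have $1-\zeta^2=4\pi_+\pi_-=y/h^2$ and $(\mathbb E|X|)^2-m^2=4\pi_+\pi_-ab$. The right side of (9) therefore equals

$$M\Big(3M-9\operatorname{Var}X+\frac{y(1+6ab)}{h^2}\Big).$$

Since $\operatorname{Var}X\ge y$, this is at most $(M/h)^2\Theta$, where

$$\Theta=3h^2(1-t)+\frac t3(1+6ab).$$

Substituting (A.1) gives

$$\Theta=1-(1-t)\beta+3\beta m\nu+\frac34(1-t)(\beta m-\nu)^2 .$$

Collecting powers of $\nu$, we obtain

$$\Theta=1-(1-t)\beta\Big(1-\frac34\beta m^2\Big)+\Big(2-\frac{(1-t)^2}{2}\Big)m\nu+\frac34(1-t)\nu^2 .$$

Because $t$, $\beta$ and $m$ lie in $[0,1]$, we have $\Theta\le1+2|\nu|+\nu^2$. Together with (A.2), this proves (9). □
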